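# A Factor-3 Approximation for Consecutive Ones Column Deletion in Arbitrary Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of deleting a minimum-weight set of columns from a 0/1-matrix so that the remaining matrix has the Consecutive Ones Property (C1P). We give a deterministic polynomial-time factor-3 approximation algorithm for arbitrary matrices with nonnegative column weights. Dom, Guo, and Niedermeier obtained the factor $\Delta+2$ (and 6 for $\Delta=3$) for unweighted matrices with at most a constant number $\Delta$ of 1's per row. Our running time is a polynomial of large but fixed degree. The same factor is achieved for the Circular Ones Property.

## 1 Introduction

The *Consecutive Ones Property (C1P)* of a 0/1-matrix asks for an order of the columns in which the 1's of each row form a single block. Booth and Lueker [6] showed how to test it in linear time. In applications such as physical mapping, a few faulty columns can destroy the property, and one wants to discard as little data as possible. This leads to the following problem.

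> **Weighted Min-COS**
> *Input:* An $m\times n$ 0/1-matrix $M$ with nonnegative rational weights on its columns.
> *Task:* Find a minimum-weight set of columns whose deletion leaves a matrix with the C1P.

Min-COS is the case of unit weights. As usual, an $(x,y)$-matrix has at most $x$ 1's per column and at most $y$ 1's per row, and $*$ stands for the absence of a bound.

Hajiaghayi and Ganjali [11] proved NP-hardness for $(2,4)$-matrices, and Tan and Zhang [15] for $(2,3)$- and $(3,2)$-matrices. Dom, Guo, and Niedermeier [8] approximated Min-COS on $(*,\Delta)$-matrices, for constant $\Delta\ge2$, within the factor $\Delta+2$ (within 6 if $\Delta=3$). For $(2,*)$-matrices they obtained the factor 6. Their algorithms delete all columns of certain forbidden submatrices from Tucker's list [17], so the factor is the width of the widest submatrix used. Their journal paper [9] also treats the deletion of rows, which Narayanaswamy and Subashini [13] later proved fixed-parameter tractable for all matrices. We know of no published constant-factor approximation for column deletion in arbitrary matrices.

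Our results are as follows.

1. Weighted Min-COS has a deterministic polynomial-time factor-3 approximation algorithm on arbitrary matrices (Theorem 3). This removes the sparsity assumption from the approximation theorem of [8], allows weights, and improves each of the factors above.
2. The same holds for column deletion to the Circular Ones Property (Corollary 1).

Under the Unique Games Conjecture no constant factor below 2 is possible (Sect. 3). The degree of our polynomial is in the hundreds, so the algorithm is not practical. We do not address the fixed-parameter results of [8].

As in [8], we first eliminate small configurations. We do so with the local-ratio method of Bar-Yehuda and Even [4], and only for configurations that cost a factor of 3. Many forbidden submatrices survive this step. We then destroy the long induced cycles in a family of auxiliary graphs, paying at most twice the optimum, and solve what remains exactly.

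The cycles are destroyed by a greedy choice of a cheapest basis, in the spirit of the greedy homology bases of Erickson and Whittlesey [10]. Working from the inside out through module-like sets has a precedent in the work of Cao and Marx [7] on interval graphs. The exact step borrows the idea of dynamic programming across cuts without large induced matchings; see Belmonte and Vatshelle [5].

## 2 Preliminaries

Let $V$ be the set of columns of $M$, and let $w$ be the weight function. We identify a row with the set of columns in which it has a 1. An ordering of a set $S\subseteq V$ is *valid* if every row meets $S$ in an interval, possibly empty. The set $S$ is *feasible* if it has a valid ordering. Subsets of feasible sets are feasible. A set $X\subseteq V$ is a *solution* if $V\setminus X$ is feasible, and $\operatorname{opt}$ denotes the minimum weight of a solution.

A *hole* in a graph is an induced cycle of length at least four, and a graph without holes is *chordal*. Two vertices are *twins* if they have the same closed neighborhood. For a vertex set $D$, let $N(D)$ be the set of vertices outside $D$ that have a neighbor in $D$. We need the following standard fact.

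**Fact 1.** *If $D$ is a nonempty connected vertex set in a chordal graph and $N(D)$ is a clique, then some vertex of $D$ is adjacent to all of $N(D)$.*

*Proof.* Choose $d\in D$ with the most neighbors in $N(D)$, and suppose that it misses $u\in N(D)$. Take a shortest path from $d$ to $u$ with all inner vertices in $D$. Every neighbor of $d$ in $N(D)$ is adjacent to both ends of this induced path, and hence, by chordality, to all its vertices. So the last inner vertex has more neighbors in $N(D)$ than $d$ has, a contradiction. □

## 3 Hardness Results

For comparison, we record a standard reduction.

**Proposition 1.** *A polynomial-time factor-$\delta$ approximation for Min-COS on $(*,2)$-matrices yields one for Vertex Cover.*

*Proof.* For each vertex $v$ of a given graph, create columns $v,v',v''$ and rows $\{v,v'\}$ and $\{v,v''\}$. For each edge $uv$, create the row $\{u,v\}$. Every vertex cover is a solution.

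Conversely, given a solution $X$, select the vertices $v$ for which $X$ meets $\{v,v',v''\}$. These are at most $|X|$ vertices. If they did not cover an edge $uv$, then $v$ would stand next to each of $u,v',v''$ in a valid ordering, which is impossible. □

Hence a constant factor below 2 is NP-hard to achieve under the Unique Games Conjecture [12]. A recent preprint [14] claims the threshold 2 for Vertex Cover without that conjecture.

*Remark.* It is stated in [8] that a factor $\delta$ on $(*,2)$-matrices even gives the factor $\delta/2$ for Vertex Cover, together with a corresponding lower bound of 2.7212. The reduction is not printed there. We do not use these statements, and we believe that the halving is an error, for a reason independent of our work.

On $(*,2)$-matrices, Min-COS asks to delete vertices of a graph so that disjoint paths remain. Every solution is a feedback vertex set. Deleting a 2-approximate feedback vertex set [2] and solving the remaining forest exactly therefore gives the factor 3. Halving would turn this into a factor $3/2$ for Vertex Cover. The next section carries this two-step scheme over to all matrices.

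## 4 $(*,*)$-Matrices

This section proves the factor 3 for matrices without any restriction on their entries.

### Definitions and Observations

A set of columns is *closed* if it is $\emptyset$, $V$, a singleton, or an intersection of rows. Intersections of closed sets are closed. Let $\langle A\rangle$ be the smallest closed set containing $A$, and write $[a,b]=\langle\{a,b\}\rangle$. In particular, $[a,a]=\{a\}$.

**Observation 1.** *In a valid ordering of $S$, every closed set meets $S$ in an interval. Thus every column between $a$ and $b$ belongs to $[a,b]$.*

**Definition 1.** An *obstacle* is one of the following configurations. Each comes with a weight function $g$, which is zero outside the configuration.

1. A *conflict triple* consists of distinct columns $a,b,c$ with $a\notin[b,c]$, $b\notin[a,c]$, and $c\notin[a,b]$. Each has $g$-weight 1.
2. A *star* consists of distinct columns $c,a_1,\dots,a_4$ with $a_j\notin[c,a_i]$ for all $i\ne j$. Here $g(c)=2$ and $g(a_i)=1$.
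3. A *fan* consists of six pairs $(a_i,b_i)$ such that no $a_i$ lies in $\langle\{b_1,\dots,b_6\}\rangle$ and at least one of the following holds:
   - $a_j\notin[a_i,b_i]$ for all $i\ne j$;
   - $b_j\notin[a_i,b_i]$ for all $i\ne j$.

   A column may occur in several pairs, and its $g$-weight is the number of these pairs.

A matrix without obstacles is *reduced*.

**Lemma 1.** *For every obstacle and every solution $X$, we have $g(V)\le 3g(X)$.*

*Proof.* Fix a valid ordering of $V\setminus X$. A conflict triple must meet $X$, since none of its columns can lie between the other two.

For a star, $g(V)=6$. If $c\notin X$, then at most one $a_i$ lies on each side of $c$. So $g(X)\ge2$ whether or not $c\in X$.

For a fan, $g(V)=12$. Suppose that three pairs avoid $X$. The set $\langle\{b_1,\dots,b_6\}\rangle$ defines an interval that contains their $b$'s and none of their $a$'s. So we may assume that two of them are $(a_1,b_1)$ and $(a_2,b_2)$, with $a_1,a_2$ both to the left of this interval. Then $a_1\in[a_2,b_2]$ or $a_2\in[a_1,b_1]$. Likewise, $b_1\in[a_2,b_2]$ or $b_2\in[a_1,b_1]$. This contradicts the definition of a fan. Hence $X$ meets at least four pairs, and $g(X)\ge4$. □

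**From here through Theorem 2, the matrix is reduced and all weights are positive.** The first part of the next lemma is a known property of the weak hierarchies of Bandelt and Dress [3].

**Lemma 2.**

1. *Every nonempty $A\subseteq V$ contains columns $a,b$ with $\langle A\rangle=[a,b]$. In particular, there are at most $n^2$ nonempty closed sets.*
2. *Let $Q,T_1,\dots,T_k$ be closed sets such that every $T_i$ meets both $Q$ and $V\setminus Q$. Call a column private if it lies in exactly one $T_i$. If every $T_i$ has a private column in $Q$, or if every $T_i$ has a private column outside $Q$, then $k\le5$.*

*Proof.* (1) Choose $a,b\in A$ with $[a,b]$ inclusion-maximal, and suppose that $c\in A\setminus[a,b]$. Then $a\in[b,c]$ or $b\in[a,c]$. This is trivial if $a=b$, and otherwise holds because $a,b,c$ is not a conflict triple. So $[b,c]$ or $[a,c]$ properly contains $[a,b]$, a contradiction.

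(2) Choose $a_i\in T_i\setminus Q$ and $b_i\in T_i\cap Q$, taking private columns on the side given by the hypothesis. Since $[a_i,b_i]\subseteq T_i$, six of these pairs would form a fan. □

A closed set is *nontrivial* if it has at least two columns. For a nontrivial closed set $R$, let $G_R$ be the graph on $R$ in which distinct columns $a,b$ are adjacent iff $[a,b]\ne R$.

**Lemma 3.** *Let $R$ be a nontrivial closed set.*

1. *A set $A\subseteq R$ is a clique of $G_R$ iff $\langle A\rangle\ne R$. In that case $\langle A\rangle$ is a clique too.*
2. *The neighbors of any vertex of $G_R$ induce a chordal graph with no independent set of size four.*
3. *If $S$ is feasible, then $G_R[S\cap R]$ is chordal.*

*Proof.* (1) This follows from the definition of $G_R$ and Lemma 2(1).

(2) For every neighbor $a$ of a vertex $v$, the set $[v,a]$ is a clique. So four independent neighbors would form a star with $v$.

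Now suppose that there is a hole among the neighbors of $v$, and let $a',a,a''$ be successive vertices on it. The cliques $\langle\{v,a,a'\}\rangle$ and $\langle\{v,a,a''\}\rangle$ meet the hole in $\{a,a'\}$ and $\{a,a''\}$, respectively. Both contain $[v,a]$, which therefore meets the hole only in $a$. Thus $v$ and any four vertices of the hole form a star.

(3) Fix a valid ordering of $S$. Let $a$ be the leftmost vertex of a hole, and let $b,c$ be its neighbors on the hole, with $b$ before $c$. Then $b$ belongs to the clique $[a,c]$, so $bc$ is a chord. □

Two sets *overlap* if they intersect and neither contains the other. The *boundary* $\partial R$ consists of the columns of $R$ that lie in a closed set overlapping $R$. The *interior* is $I(R)=R\setminus\partial R$. Thus every closed set that meets $I(R)$ is comparable with $R$ under inclusion.

**Lemma 4.** *Let $Q\ne R$ be nontrivial closed sets with $|Q|\le|R|$ and $I(Q)\cap I(R)\ne\emptyset$. Then $Q\subsetneq R$, $I(Q)\subseteq I(R)$, and all columns of $I(Q)$ are twins in $G_R$.*

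*Proof.* Since $Q$ meets $I(R)$, we have $Q\subsetneq R$. Let $u\in I(Q)$. A closed set containing $u$ either lies in $Q$, or contains $Q$ and hence meets $I(R)$. In neither case does it overlap $R$, so $u\in I(R)$.

Let also $u'\in I(Q)$, and let $a\in R$ satisfy $[u,a]\ne R$. If $[u,a]\subseteq Q$, then $[u',a]\subseteq Q$. Otherwise $Q\subseteq[u,a]$, and then $[u',a]\subseteq[u,a]$. In both cases $[u',a]\ne R$. By symmetry, $u$ and $u'$ are twins. □

### Algorithms

The approximation algorithm has three steps.

1. Subtract multiples of obstacle weights, discarding columns of weight zero, until the matrix is reduced.
2. Delete a set $Z$ of weight at most $2\operatorname{opt}$ such that all graphs $G_R[I(R)\setminus Z]$ are chordal (Theorem 1).
3. Solve the remaining instance exactly (Theorem 2).

**Destroying holes.** We begin with a single graph. Fix a nontrivial closed set $R$ and a set $U\subseteq R$, and let $H=G_R[U]$. A *closed clique* of $H$ is a set $[a,b]\cap U$, where $a,b\in U$ are equal or adjacent.

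A *cocycle* of a graph is a labeling of its edges by elements of $\mathrm{GF}(2)$ that sums to zero on every triangle. A *coboundary* is a labeling of the form $\varphi(ab)=p(a)+p(b)$, for some function $p$ on the vertices. Every coboundary is a cocycle.

For $Y\subseteq U$, let $W(Y)$ be the vector space of those cocycles of $H$ whose restriction to $H-Y$ is a coboundary. These spaces grow with $Y$. The space $W(\emptyset)$ consists of the coboundaries of $H$, and $W(U)$ of all its cocycles. Every member of $W(Y)$ can be made to vanish on $H-Y$ by adding a coboundary of $H$.

The second part of the next lemma is a dual form of a characterization of chordal graphs by Abrishami, Knappe, and Kobler [1]. We include a proof.

**Lemma 5.**

1. *Every cocycle of an induced subgraph of $H$ extends to a cocycle of $H$.*
2. *The graph $H-Y$ is chordal iff $W(Y)=W(U)$.*

*Proof.* In a chordal graph, splitting cycles along chords shows that a cocycle sums to zero on every cycle. It is therefore a coboundary.

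(1) Add the missing vertices one at a time. When $v$ is added, its neighbors already present induce a chordal graph by Lemma 3(2). On this graph the cocycle has the form $\varphi(ab)=p(a)+p(b)$. Set $\varphi(va)=p(a)$. Then all new triangles sum to zero.

(2) If $H-Y$ is chordal, then $W(Y)=W(U)$ by the first paragraph. If $H-Y$ has a hole, label one edge of the hole with 1 and the others with 0. By (1), this labeling extends to a cocycle of $H$, which is not in $W(Y)$. □

**Lemma 6.** *For every $Y\subseteq U$, the space $W(Y)$ is spanned by $W(\emptyset)$ and the spaces $W(K)$ for closed cliques $K\subseteq Y$.*

*Proof.* We use induction on $|Y|$, and may assume that $Y$ is neither empty nor a closed clique. By Lemma 2(1), choose $a,b\in Y$ with $\langle Y\rangle=[a,b]$. Since singletons are closed cliques, $a\ne b$. Let $\varphi$ be a cocycle vanishing on $H-Y$. It suffices to show that
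$$\varphi\in W(Y\setminus\{a\})+W(Y\setminus\{b\}).$$

Put $H'=H-(Y\setminus\{a,b\})$. We first arrange that $\varphi$ is zero on all edges of every triangle of $H'$ containing both $a$ and $b$. If $a,b$ are nonadjacent, there is no such triangle.

If they are adjacent, there is a vertex $z\in([a,b]\cap U)\setminus Y$, because $Y$ is not a closed clique. It is adjacent to $a$ and $b$. Flipping the labels of all edges at $a$, or of all edges at $b$, adds a coboundary and does not affect $H-Y$. So we may assume $\varphi(az)=\varphi(bz)=0$, which gives $\varphi(ab)=0$. Let $u\notin Y\cup\{z\}$ be a common neighbor of $a$ and $b$. The clique $\langle\{a,b,u\}\rangle$ contains $z$, so $zu$ is an edge, and $\varphi(zu)=0$. Hence $\varphi(au)=\varphi(bu)=0$, as required.

Now label the edges of $H'$ at $a$ as in $\varphi$, and all other edges of $H'$ with zero. This is a cocycle of $H'$: a triangle containing $a$ but not $b$ has the same labels as under $\varphi$, and every other triangle has only zero labels. Extend it to a cocycle $\psi$ of $H$. Then $\psi$ vanishes on $H'-a$, and $\varphi+\psi$ vanishes on $H'-b$. Thus $\psi\in W(Y\setminus\{b\})$ and $\varphi+\psi\in W(Y\setminus\{a\})$. □

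**Lemma 7.** *In polynomial time one can find a set $Z_H\subseteq U$ such that $H-Z_H$ is chordal and $w(Z_H)\le2w(X)$ for every $X\subseteq U$ for which $H-X$ is chordal.*

*Proof.* Spans and bases are taken modulo $W(\emptyset)$. For each of the at most $n^2$ closed cliques $K$, compute a basis of $W(K)$ consisting of cocycles that vanish on $H-K$. For each member $\varphi$ of this basis, put the entry $(\varphi,K)$ on a list and give it the cost $w(K)$. By Lemma 6, the list spans $W(U)$.

Scan the list in order of nondecreasing cost, and keep an entry if its cocycle is not spanned by the earlier ones. This greedy procedure selects a minimum-cost basis of $W(U)$ from the list. Let $Z_H$ be the union of the cliques of the kept entries. Then $W(Z_H)=W(U)$, so $H-Z_H$ is chordal. Moreover, $w(Z_H)$ is at most the cost of the basis.

Now let $H-X$ be chordal. By Lemmas 5 and 6, the entries with $K\subseteq X$ already span $W(U)$. Apply the greedy procedure to this sublist. We claim that *every vertex belongs to the cliques of at most two kept entries*. This yields a basis of cost at most $2w(X)$ and proves the lemma.

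Suppose that $(\varphi_1,K_1)$, $(\varphi_2,K_2)$, $(\varphi_3,K_3)$ are kept in this order, and that all three cliques contain $v$. Put $Y_j=K_1\cup\dots\cup K_j$, and let $L$ be the subgraph of $H$ induced by the neighbors of $v$. Choose a maximal independent set of $L-Y_3$. Extend it to a maximal independent set of $L-Y_2$, and then to one of $L-Y_1$. The resulting set $J$ meets every component of each of these three graphs. By Lemma 3(2), $|J|\le3$.

Modulo constants, the functions $J\to\mathrm{GF}(2)$ form a space of dimension at most two. So some nonempty subset of $\{\varphi_1,\varphi_2,\varphi_3\}$ has a sum $\varphi$ for which $\varphi(vu)$ is constant over $u\in J$. Let $j$ be the largest index in this sum. Then $\varphi$ vanishes on $H-Y_j$. Consequently, $\varphi(vu)=\varphi(vu')$ whenever $u,u'$ are adjacent in $L-Y_j$. Since $J$ meets every component of $L-Y_j$, the value $\varphi(vu)$ is constant on all of $L-Y_j$. It follows that
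$$\varphi\in W(Y_j\setminus\{v\}).$$

Consider a closed clique $K=[a,b]\cap U$ contained in $Y_j\setminus\{v\}$. Since $v\notin[a,b]$ and there is no conflict triple, we may assume $b\in[a,v]$; this also holds if $a=b$. Choose $i\le j$ with $a\in K_i$. The closed set defining $K_i$ contains $a$ and $v$, hence $b$, and hence $[a,b]$. Therefore $K\subseteq K_i\setminus\{v\}$ and
$$w(K)<w(K_i)\le w(K_j).$$

So all entries of such cliques $K$ belong to the sublist and were scanned before $(\varphi_j,K_j)$. By Lemma 6, they span $\varphi$. The other summands of $\varphi$ also precede $\varphi_j$. Thus $\varphi_j$ is spanned by earlier entries and would not have been kept, a contradiction. □

We now treat all closed sets together without a further loss in the factor.

**Theorem 1.** *Given a reduced matrix with positive column weights, one can find in polynomial time a set $Z\subseteq V$ such that $w(Z)\le2\operatorname{opt}$ and $G_R[I(R)\setminus Z]$ is chordal for every nontrivial closed set $R$.*

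*Proof.* Process the nontrivial closed sets in order of nondecreasing size. When $R$ is reached, let $U_R$ be the set of columns of $I(R)$ not yet deleted. Apply Lemma 7 to $G_R[U_R]$, and delete the resulting set $Z_R$. Closed sets, interiors, and the graphs $G_R$ always refer to the given matrix; they are not recomputed. The sets $Z_R$ are pairwise disjoint, and their union $Z$ has the required chordality property.

Let $X$ be an optimal solution. Call a nontrivial closed set $R$ *lost* if $I(R)\subseteq X$, and *surviving* otherwise. If $R$ is lost, put $X_R=Z_R$. If $R$ is surviving, put
$$X_R=\{v\in X\cap U_R : \text{there is no surviving } Q\subsetneq R \text{ with } v\in I(Q)\}.$$
In both cases $X_R\subseteq X$.

We claim that $w(Z_R)\le2w(X_R)$. This is clear for lost $R$, so let $R$ be surviving. A vertex $v\in U_R\setminus X_R$ either lies outside $X$, or lies in $I(Q)$ for a surviving $Q\subsetneq R$. In the latter case, by Lemma 4, it is a twin in $G_R$ of a vertex of $I(Q)\setminus X$. No two vertices of a hole are twins. A hole in $G_R[U_R\setminus X_R]$ would therefore give a hole in $G_R[R\setminus X]$, contrary to Lemma 3(3). The claim now follows from Lemma 7.

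It remains to show that the sets $X_R$ are pairwise disjoint. Suppose that $v\in X_Q\cap X_R$ with $Q\ne R$. By Lemma 4, we may assume $Q\subsetneq R$ and $I(Q)\subseteq I(R)$.

- If $Q$ is lost, then $v\in Z_Q$ was deleted before $R$ was reached. This contradicts $X_R\subseteq U_R$.
- If $Q$ is surviving, then so is $R$, and the definition of $X_R$ excludes $v$.

Hence $w(Z)\le2\sum_R w(X_R)\le2w(X)$. □

**Solving the remaining instance.** Fix a set $Z$ such that all graphs $G_R[I(R)\setminus Z]$ are chordal.

**Definition 2.** A set $D\subseteq V\setminus Z$ is a *territory* if it is a union of components of $G_R-(Z\cup P)$, where $R$ is a nontrivial closed set and $P$ is a union of at most ten proper closed subsets of $R$.

We first split $V\setminus Z$ recursively into territories. We then show that the interaction of a territory with the rest of a feasible set is described by a constant number of columns.

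**Lemma 8.** *If $V\setminus Z\ne\emptyset$, one can construct in polynomial time a rooted binary tree of sets with root $V\setminus Z$ whose leaves are singletons and whose inner nodes are territories, each the disjoint union of its two children.*

*Proof.* Call a set *decomposable* if it is empty or the root of such a tree. A territory that is the disjoint union of two decomposable sets is decomposable.

A *cell* of a closed set $R$ is a set
$$C=R\setminus(Z\cup T_1\cup\dots\cup T_k),$$
where $k\ge0$ is arbitrary and the $T_i$ are closed sets not contained in $R$. Since $V\setminus Z$ is a cell of $V$, it suffices to show that all cells are decomposable. We use induction on $|R|$, and may assume $|C|\ge2$.

No $T_i$ contains $R$, so every $T_i$ that meets $R$ overlaps it. Let $P_0=R\cap\bigcup_iT_i$, and choose a minimal subfamily of the $T_i$ covering $P_0$. Each of its members has a private column in $R$. By Lemma 2(2), $P_0$ is therefore a union of at most five proper closed subsets of $R$.

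The same argument applies to $\partial R$. Enlarging the sets obtained for $\partial R$, we get distinct maximal proper closed subsets $Q_1,\dots,Q_s$ of $R$, with $s\le5$, whose union $P$ satisfies $P_0\subseteq\partial R\subseteq P$.

Distinct maximal proper closed subsets of $R$ do not contain one another. Hence the induction hypothesis gives:

$(\ast)$ *If $Q'$ is a maximal proper closed subset of $R$, and $B$ is a union of other such subsets, then $(C\cap Q')\setminus B$ is a cell of $Q'$ and thus decomposable.*

For $0\le j\le s$, put
$$C_j=C\setminus(Q_1\cup\dots\cup Q_j)=R\setminus(Z\cup P_0\cup Q_1\cup\dots\cup Q_j).$$
Each $C_j$ is a territory, and each $C_{j-1}\setminus C_j$ is decomposable by $(\ast)$. So it suffices to decompose $C_s=C\setminus P$. This is the vertex set of $F=G_R-(Z\cup P)$, which is chordal because $P\supseteq\partial R$.

We show more generally that every union $D$ of components of $F-Q$ is decomposable, where $Q$ is empty or a maximal proper closed subset of $R$. Such a set $D$ is a territory. We use a second induction, on $|D|$. If $D$ consists of several components, we split off one of them.

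If $D$ is a single component, its neighborhood $N$ in $F$ lies in $Q$ and is thus a clique. By Fact 1, some $d\in D$ is adjacent to all of $N$. By Lemma 3(1), some maximal proper closed subset $Q'$ of $R$ contains $N\cup\{d\}$. Since $d\in Q'$, this set differs from $Q,Q_1,\dots,Q_s$. Every vertex of $F$ in $Q'$ is equal or adjacent to $d$, and so lies in $D\cup N$. Therefore
$$D\cap Q'=(C\cap Q')\setminus(P\cup Q),$$
which is decomposable by $(\ast)$. Since $N\subseteq Q'$, the smaller set $D\setminus Q'$ is a union of components of $F-Q'$. It is decomposable by the second induction, and hence so is $D$.

Each step of this construction takes polynomial time. The nonempty sets being decomposed are pairwise nested or disjoint, so there are fewer than $2n$ of them. Each is handled $O(n)$ times, because after a constant number of steps it is either split or passed to a smaller closed set. □

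A *run* of a set $Y$ in an ordering is a maximal nonempty interval consisting of columns of $Y$.

**Lemma 9.** *Let $D$ be a territory, let $S\subseteq V\setminus Z$ be feasible, and put $Y=S\setminus D$.*

1. *Some set $Y_0\subseteq Y$ of at most 56 columns meets every row that meets both $D$ and $Y$.*
2. *In some valid ordering of $S$, the set $Y$ has at most 18 runs.*

*Proof.* Let $R$ and $P=Q_1\cup\dots\cup Q_p$, with $p\le10$, be as in Definition 2.

(1) Choose an inclusion-minimal $Y_0\subseteq Y$ that meets all these rows. For each $y\in Y_0$ there is a row $T_y$ that meets $D$ and satisfies $T_y\cap Y_0=\{y\}$. By Lemma 2(2), applied with $R$, at most five columns of $Y_0$ lie outside $R$. By the same lemma, applied with $Q_i$, at most five lie in each $Q_i$.

A column $y\in Y_0\cap(R\setminus P)$ has no neighbor in $D$. For $d\in T_y\cap D$ we thus get $R=[y,d]\subseteq T_y$. So there is at most one such column, and $|Y_0|\le5+50+1$.

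(2) Take any valid ordering of $S$. We may assume that the interval $S\cap R$ is nonempty. Cut it into *pieces* by cutting between any two successive columns that are nonadjacent in $G_R$. A proper closed subset of $R$ is a clique and meets $S$ in an interval, so it meets at most one piece.

The pieces other than the first and the last can be permuted freely. To see this, let $T$ be a row that meets such a piece and does not contain $R$. Then $T\cap R$ meets no other piece. Since $T\cap S$ is an interval, it lies within that piece. Every other row contains all of the permuted columns or none of them.

Call a piece *special* if it is first, last, or meets $P$. There are at most 12 special pieces. Every other piece is connected in $G_R-(Z\cup P)$, and so lies inside $D$ or is disjoint from $D$. Gather the nonspecial pieces into two groups accordingly. Now $S\cap R$ consists of at most 14 blocks, each a group or a special piece.

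We count the pairs of successive columns of which exactly one lies in $D$. At most two occur at the ends of $S\cap R$, and at most 13 between blocks. Any further pair lies within a special piece and is an edge of $G_R$. Its column outside $D$ must then belong to some $Q_i$, whereas its column in $D$ does not. As $S\cap Q_i$ is an interval, this happens at most twice for each $i$. Altogether there are at most 35 such pairs, so $Y$ has at most 18 runs. □

A *context* for a territory $D$ is a collection of disjoint sequences of columns from $V\setminus(Z\cup D)$, with at most 92 columns in total and no column repeated. There are $O(n^{92})$ contexts. A set $A\subseteq D$ *fits* a context if $A$ together with the columns of the context has a valid ordering in which each sequence appears contiguously, forwards or backwards. This can be tested in polynomial time: restrict the matrix to these columns, add a row $\{u,u'\}$ for every two successive columns of a sequence, and test for the C1P.

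**Lemma 10.** *Let $D$ be a territory and let $S\subseteq V\setminus Z$ be feasible. There is a context for $D$ such that $S\cap D$ fits it, and $A\cup(S\setminus D)$ is feasible for every $A\subseteq D$ that fits it.*

*Proof.* Take $Y$, $Y_0$, and the ordering from Lemma 9. The *skeleton* of a run of $Y$ is the subsequence formed by its two ends and its columns in $Y_0$. The skeletons have at most $36+56=92$ columns, so they form a context. Restricting the ordering shows that $S\cap D$ fits it.

Let $A$ fit this context, and take an ordering that witnesses this. Replace each skeleton by its whole run, in the same direction. We show that every row $T$ meets the resulting ordering of $A\cup Y$ in an interval.

*Case 1: $T$ meets $Y$ but contains no skeleton column.* Then $T$ contains no end of a run, so $T\cap S$ is an interval within one run. Moreover, $T$ misses $Y_0$ and therefore misses $D$. Thus $T\cap(A\cup Y)$ is that same interval.

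*Case 2: $T$ misses $Y$ or contains a skeleton column.* Then $T$ meets the skeleton of every run that it meets. Indeed, if $T$ meets a run but neither of its ends, then all of $T\cap S$ lies in this run, including the skeleton column in $T$.

Along any run, the entries of $T$ have the form $0^i1^j0^k$. The skeleton retains the first entry, the last entry, and a 1 if there is one. So replacing a skeleton by its run does not alter the number of changes between 0 and 1. A row padded with a 0 at both ends has consecutive 1's iff it has at most two such changes. Hence $T$ remains an interval. □

**Theorem 2.** *Given a reduced matrix with positive column weights and a set $Z$ such that $G_R[I(R)\setminus Z]$ is chordal for every nontrivial closed set $R$, one can find a maximum-weight feasible subset of $V\setminus Z$ in polynomial time.*

*Proof.* Assume $V\setminus Z\neq\emptyset$, and process the tree of Lemma 8 from the leaves upwards. For each node $D$ we compute a family $\mathcal F_D$ of $O(n^{92})$ subsets of $D$ with the following property:

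$(\ast\ast)$ *For every feasible $S\subseteq V\setminus Z$ there is an $A\in\mathcal F_D$ such that $w(A)\ge w(S\cap D)$ and $A\cup(S\setminus D)$ is feasible.*

For a leaf, take both of its subsets. For a node $D$ with children $D_1,D_2$, consider all unions $A_1\cup A_2$ with $A_i\in\mathcal F_{D_i}$. For each context for $D$, put into $\mathcal F_D$ one heaviest union that fits it, if there is any. This takes polynomial time.

To verify $(\ast\ast)$, start with a feasible set $S$. Apply $(\ast\ast)$ for $D_1$, and then apply it for $D_2$ to the result. We get a feasible set $S'$ such that $S'\setminus D=S\setminus D$, the set $S'\cap D$ is one of the unions considered, and $w(S'\cap D)\ge w(S\cap D)$. Take the context that Lemma 10 provides for $S'$. The set stored for this context is at least as heavy as $S'\cap D$, and its union with $S\setminus D$ is feasible.

At the root, $(\ast\ast)$ says that a heaviest feasible member of the family is optimal. □

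Combining the three steps gives the main result.

**Theorem 3.** *Weighted Min-COS on arbitrary 0/1-matrices can be approximated within a factor of 3 in deterministic polynomial time.*

*Proof.* Start with the weights $w'=w$, and repeat the following step. Restrict the matrix to the columns of positive $w'$-weight, and search for an obstacle of the restricted matrix. If there is one, with weight function $g$, subtract $\varepsilon g$ from $w'$, where $\varepsilon$ is as large as possible subject to $w'$ staying nonnegative.

An obstacle has at most twelve columns, so the search takes polynomial time. Each step eliminates a column, so there are at most $n$ steps. Each step multiplies a common denominator of the weights by at most 6, so all numbers have polynomial length. At the end,
$$w=w'+\sum_i\varepsilon_ig_i,$$
and the matrix $M'$ on the set $V'$ of columns of positive $w'$-weight is reduced.

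Apply Theorem 1 to $M'$ and $w'$ to obtain $Z$. Then apply Theorem 2 to obtain a feasible set $S\subseteq V'\setminus Z$ of maximum $w'$-weight. Output the solution $X=V\setminus S$.

Let $X^*$ be an optimal solution of the original instance. It restricts to a solution of every matrix considered above. Hence $w'(Z)\le2w'(X^*)$. Also, $V'\setminus(Z\cup X^*)$ is feasible, so the choice of $S$ gives $w'(V'\setminus(Z\cup S))\le w'(X^*)$. Together these yield $w'(X)\le3w'(X^*)$.

By Lemma 1, $g_i(X)\le g_i(V)\le3g_i(X^*)$ for every $i$. Therefore
$$w(X)=w'(X)+\sum_i\varepsilon_ig_i(X)\le3w'(X^*)+3\sum_i\varepsilon_ig_i(X^*)=3w(X^*).\qquad\square$$

## 5 Circular Ones

A matrix has the *Circular Ones Property (Circ1P)* if its columns can be placed around a circle so that the 1's of each row form an arc. For a column $c$, let $M_c$ arise from $M$ by complementing every row that has a 1 in $c$. Tucker [16, Theorem 1] proved that $M$ has the Circ1P iff $M_c$ has the C1P; see also [8, Corollary 3].

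**Corollary 1.** *For arbitrary 0/1-matrices with nonnegative rational column weights, minimum-weight column deletion to the Circ1P can be approximated within a factor of 3 in deterministic polynomial time.*

*Proof.* For each column $c$, apply Theorem 3 to $M_c$. Since $c$ is a 0-column of $M_c$, we may remove $c$ from the solution found. By Tucker's theorem, a set of columns containing $c$ is feasible in $M_c$ iff it has the Circ1P in $M$. So each of the $n$ resulting sets is a valid deletion set, and we output the lightest one. Some optimal deletion set spares a column $c$, and the set computed for this $c$ has at most three times its weight. □

## 6 Future Work

Under the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the approximation threshold of Min-COS lies between 2 and 3. To go below 3 along our lines, one would have to improve both the treatment of the obstacles and the sum $2+1$ paid on reduced matrices. A second task is to reach the factor 3 with a practical running time. Here the bottleneck is the number of contexts in Theorem 2. Finally, it would be interesting to know whether the basis argument of Lemma 7 leads to a comparable factor for row deletion.
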